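# Action Quantization Need Not Compound: The Minimax Regret of Cloning Arbitrary Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive policies act through a finite vocabulary, so each executed action carries a quantization error $\varepsilon$. Existing analyses of noisy systems control this error by assuming a smooth expert, and the loss per step generally grows with the horizon $H$.

We determine the price of quantization with no smoothness, mixing or closed-loop stability assumption on the expert. For incrementally stable dynamics of fixed dimension, with isotropic Gaussian noise of level $\sigma\le1$, the minimax regret in the large-sample limit is
$$
\tilde\Theta\Big(H\Big[\varepsilon+\min\big\{\sigma,\ \sqrt H\,\varepsilon/\sigma,\ \sqrt\varepsilon,\ (\varepsilon/\sigma)^{2/3}\big\}\Big]\Big).
$$
Its worst case over $\sigma$ is $\tilde\Theta(H\sqrt\varepsilon)$. One vocabulary therefore serves every horizon, but the previously claimed rate $H\varepsilon$ is unattainable. The upper bound uses ordinary log-loss training and a new decoding rule, which steers a simulated state between presampled waypoints. For contractive systems whose noise has $m$ distinct scales, we show that the optimal exponent of $\varepsilon$ falls to $1/(m+1)$.

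## 1 Introduction

Behavior cloning (BC) fits a policy to demonstrations by supervised learning. Many robot policies are now autoregressive models, which requires replacing continuous actions by tokens. Their training data then record the consequences of the expert's raw actions, while deployment executes rounded ones. More data does not remove this mismatch.

Cao and Xie (2026) asked when the mismatch compounds over time. For stable dynamics and policies that are continuous in total variation, they bound its contribution to the regret by $H^2\varepsilon$. They obtain a bound linear in $H$ for deterministic experts with a small enough Lipschitz constant. For non-smooth experts they propose simulating a trajectory in a learned model and executing its actions open loop. That remedy is sound for deterministic dynamics, but it cannot react to noise.

The difficulty is already visible in the system $x_{h+1}=u_h+\omega_h$, with an expert who holds position by playing $u_h=x_h$. A learner that ignores the observed state misses the required action by order $\sigma$ at every step. A learner that follows the state, and whose quantizer rounds down, accumulates a drift that dominates the expert's own motion after about $\sigma^2/\varepsilon^2$ steps. Stability of the plant does not help, because the memory is in the expert's feedback loop. This paper finds the best possible compromise between following and ignoring the state.

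**Contributions.**

1. We give a decoding rule whose quantization regret is $\tilde O(H\sqrt\varepsilon)$ for every expert and every horizon. It applies to binning and learned quantizers and keeps the usual log-loss statistical term (Theorem 2).
2. We prove a matching lower bound for all algorithms, jointly in $H$, $\varepsilon$ and $\sigma$ (Theorem 4). It also shows that Theorem 7 of Cao and Xie (2026) fails for stochastic dynamics.
3. We show that isotropy of the noise matters. With $m$ noise scales, the optimal exponent of $\varepsilon$ at a fixed horizon is exactly $1/(m+1)$ (Theorem 3).

### 1.1 Related Work

**Behavior Cloning with Quantized Actions.** Foster et al. (2024) analyze log-loss BC through the Hellinger distance between trajectory laws. Cao and Xie (2026) extend this analysis to quantized actions and prove a lower bound of order $H\varepsilon$. We use their data model and their joint estimator of policy and transitions. The idea of feeding the policy a simulated state is also theirs.

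**Compounding Error in Continuous Control.** Block et al. (2023) imitate non-smooth experts under deterministic dynamics by adding noise during training and inference. Their error per step grows with $H$. Simchowitz et al. (2025) prove exponential compounding for simple policies in stable systems. Zhang et al. (2025) remove it by action chunking, and Lazzati et al. (2026) study delayed policies. The guarantees in both papers concern deterministic dynamics. Liu et al. (2024) study the tension between chunking and reactivity under noise, without minimax rates. Time-uniform perturbation bounds for Markov chains (Rudolf and Schweizer, 2018) depend on a mixing rate, which an arbitrary expert does not provide.

**Coupling Tools.** Our decoder combines three known devices: Doob's conditioning of a Markov chain on its endpoint, the maximal coupling used in speculative decoding (Leviathan et al., 2023), and the near-uniformity of a Gaussian modulo a fine lattice (Micciancio and Regev, 2007). We count rejections by the entropy argument of Marton (1986).

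## 2 Preliminaries

### 2.1 Background

**Markov Decision Process.** States lie in $\mathbb R^d$ and actions in $\mathcal U\subset\mathbb R^{d_u}$. Starting from $x_1\sim T_0$,
$$
x_{h+1}=f_h(x_h,u_h)+\omega_h,\qquad \omega_h\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2I),\qquad 0<\sigma\le1 .
$$
We write $T_h(\cdot\mid x,u)$ for this kernel. Rewards $r_h$ take values in $[0,1]$ and are 1-Lipschitz in each argument, and $J$ denotes the expected total reward. The expert $\pi^*$ is any Markov policy. It may be stochastic, discontinuous or suboptimal.

**Assumption 1 (Stability).** There are $C\ge1$ and $\eta\in(0,1)$ such that any two trajectories driven by the same noise values satisfy, for all $s\le t$,
$$
\|x_t-x_t'\|\le C\eta^{t-s}\|x_s-x_s'\|+C\sum_{k=s}^{t-1}\eta^{t-1-k}\|u_k-u_k'\| .
$$

This is the open-loop exponential stability of Simchowitz et al. (2025) and Zhang et al. (2025), imposed for each noise sequence. It strengthens the global P-EIISS condition of Cao and Xie (2026) by also requiring state perturbations to decay. Changing one noise value at a time shows that any two trajectories satisfy
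$$
\|x_t-x_t'\|\le C\eta^{t-s}\|x_s-x_s'\|+C\sum_{k=s}^{t-1}\eta^{t-1-k}\big(\|u_k-u_k'\|+\|\omega_k-\omega_k'\|\big).\tag{1}
$$

**Assumption 2 (Scale).** For some $R\ge2$, we have $\operatorname{diam}\mathcal U\le R$, and the expert's states satisfy $\mathbb E\|x_h^*\|\le R$ for all $h$.

**Quantizer.** A quantizer $q$ maps $\mathcal U$ to a finite subset of $\mathcal U$, whose elements we call tokens. With $\varepsilon_h^2=\mathbb E\|u_h^*-q(u_h^*)\|^2$, we assume
$$
\frac1H\sum_{h=1}^H\varepsilon_h^2\le\varepsilon^2,\qquad 0<\varepsilon\le\tfrac12 .
$$
Binning with uniform error $\varepsilon$ satisfies this. So does a learned quantizer with root-mean-square error $\varepsilon$ on the expert distribution.

**Notation.** Let $\ell=\log(dR/\varepsilon)$. The symbol $\lesssim$ hides factors depending only on $C,\eta,d$, and a tilde also hides powers of $\ell$. We use $D_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le D_H$.

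### 2.2 Behavior Cloning with a Transition Model

The learner knows $\sigma,\varepsilon,C,\eta,R$. It does not know $f$ and never observes rewards. It receives $n$ expert trajectories in which each action is replaced by its token $\tilde u_h=q(u_h)$.

Let $P$ be the law of such a trajectory. Under $P$, the next state is drawn from
$$
M_h^*(\cdot\mid x,\tilde u)=\int T_h(\cdot\mid x,u)\,\rho_h(du\mid \tilde u,x),
$$
where $\rho_h$ is the conditional law of the expert's raw action given its token and state.

Let $\Pi$ be a finite class of token policies, and let $\mathcal M$ be a finite class of transition models. Except in Section 4, the models have positive densities, as $M^*$ does. We assume *realizability*: some pair in $\Pi\times\mathcal M$ generates $P$. Training solves
$$
(\hat\pi,\hat M)\in\arg\max_{\Pi\times\mathcal M}\sum_{i=1}^n\sum_{h=1}^H\Big[\log\pi_h(\tilde u_h^i\mid x_h^i)+\log M_h(x_{h+1}^i\mid x_h^i,\tilde u_h^i)\Big].
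$$
Let $\hat P$ be the law generated by $(T_0,\hat\pi,\hat M)$. The finite-class maximum likelihood bound (Foster et al., 2024; restated in Cao and Xie, 2026, Appendix A) gives, with probability at least $1-\delta$,
$$
\alpha:=D_H(P,\hat P)\le\sqrt{6\log(2|\Pi||\mathcal M|/\delta)/n}.\tag{2}
$$

There are two existing ways to deploy this estimator. *Plain BC* runs $\hat\pi$ on the observed states. *Open-loop execution* simulates $(\hat\pi,\hat M)$ from $x_1$ and plays the simulated tokens.

## 3 Regret Analysis Under Stable Dynamics and Arbitrary Experts

### 3.1 Waypoint Decoding

Our decoder first simulates a *plan* $p_1,\dots,p_{H+1}$ from the learned model. The plan is unaffected by quantization at deployment, so its states have nearly the right distribution at every time.

The decoder then maintains a *shadow state* $y_h$, on which the policy is evaluated. The shadow usually equals the real state, in which case we call step $h$ *locked*. Every $L$ steps it is brought back to the plan.

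Split $[H]$ into blocks $I=\{s,\dots,t-1\}$ of length $L$, the last possibly shorter. The *waypoint* of a block is
$$
W=\operatorname{clip}(p_t)+\mathcal N(0,\sigma^2I),
$$
where $\operatorname{clip}$ is projection onto the ball of radius $R/\varepsilon$.

Let $\hat\pi^W,\hat M^W$ be the kernels of the learned chain on this block, conditioned on $W$. Explicitly, let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$, and define backward in time
$$
V_t(y)=\varphi(W-\operatorname{clip}y),\qquad Q_h(y,\tilde u)=\int V_{h+1}\,d\hat M_h(\cdot\mid y,\tilde u),\qquad V_h(y)=\sum_{\tilde u}\hat\pi_h(\tilde u\mid y)Q_h(y,\tilde u).
$$
Then $\hat\pi_h^W=\hat\pi_hQ_h/V_h$ and $\hat M_h^W=\hat M_hV_{h+1}/Q_h$. We call this *steering mode*. In *restart mode* there is no waypoint, and $\hat\pi^W=\hat\pi$, $\hat M^W=\hat M$.

> **Algorithm 1: Waypoint decoding.** Let $\Gamma=(\sigma/\sqrt\ell)\,\mathbb Z^d$.
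>
> Observe $x_1$ and simulate the plan from $p_1=x_1$. At the start $s$ of each block, set $y_s=p_s$ and draw $W$. At each step $h$ of the block, with all kernels evaluated at $y_h$ and $\tilde u_h$:
>
> 1. **Act.** Draw $\tilde u_h\sim\hat\pi_h^W$, execute it, and observe $x_{h+1}$.
> 2. **Draft.** If $x_h=y_h$, set $z_{h+1}=x_{h+1}$. Otherwise draw $z_{h+1}$ from the coset $x_{h+1}+\Gamma$, with probabilities proportional to the density $\hat M_h$.
> 3. **Verify.** Set $y_{h+1}=z_{h+1}$ with probability $1\wedge(\hat M_h^W/\hat M_h)(z_{h+1})$. Otherwise *reject*, and draw $y_{h+1}$ from the density proportional to $(\hat M_h^W-\hat M_h)_+$.

### 3.2 Upper Bound

Let $\ell_0\lesssim\ell$ be the least integer with $2C\eta^{\ell_0}R\le\varepsilon^2$. We first state the guarantee for a given block length.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\sigma\ge\varepsilon$, and $\ell_0\le L\le H$. Then Algorithm 1 satisfies*
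$$
|J(\pi^*)-J(\mathrm{alg})|\lesssim H\Big[\alpha+\frac{\sqrt L\,\varepsilon}{\sigma}+\ell^{(d+3)/2}c_L\Big],
$$
*where $c_L=\sigma/\sqrt L$ in steering mode and $c_L=1/L$ in restart mode.*

Optimizing $L$ gives our main upper bound. Define
$$
\psi(H,\varepsilon,\sigma)=\varepsilon+\min\big\{\sigma,\ \sqrt H\,\varepsilon/\sigma,\ \sqrt\varepsilon,\ (\varepsilon/\sigma)^{2/3}\big\}\le2\sqrt\varepsilon .
$$

**Theorem 2.** *Under Assumptions 1 and 2 and realizability, there is a decoder that executes only tokens and has the following guarantee. With probability at least $1-\delta$, simultaneously for all rewards,*
$$
|J(\pi^*)-J(\mathrm{alg})|\lesssim H\left[\sqrt{\frac{\log(2|\Pi||\mathcal M|/\delta)}{n}}+\ell^{(d+3)/4}\,\psi(H,\varepsilon,\sigma)\right].
$$

Each term of the minimum corresponds to a different decoder. Let $L_\circ=\min\{\sigma^2/\varepsilon,(\sigma/\varepsilon)^{2/3}\}$. Up to logarithms, the regimes are as follows.

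| Regime | Decoder | Regret per step |
|---|---|---|
| $\sigma\le\varepsilon^{1/2}$ | open loop | $\sigma+\varepsilon$ |
| $\sigma\ge\varepsilon^{1/2}$, $H\le L_\circ$ | plain BC | $\sqrt H\,\varepsilon/\sigma$ |
| $\varepsilon^{1/2}\le\sigma\le\varepsilon^{1/4}$, $H\ge L_\circ$ | steering | $\sqrt\varepsilon$ |
| $\sigma\ge\varepsilon^{1/4}$, $H\ge L_\circ$ | restart | $(\varepsilon/\sigma)^{2/3}$ |

**Proof Sketch.** At a locked step, the environment supplies a draft within Hellinger distance about $\varepsilon/\sigma$ of the model. Over one block these errors total $\sqrt L\,\varepsilon/\sigma$. They do not accumulate across blocks, because each block starts from the plan.

A waypoint carries only $O(\ell)$ nats of information, however complicated the expert is. By Pinsker's inequality, steering to it requires only $O(\sqrt{L\ell})$ rejections.

It remains to show that each rejection costs only $\tilde O(\sigma)$. After a rejection, the real system receives a token chosen for a different state. The data may say nothing about that pair, so the next observation has an unknown bias comparable to the noise. Its coset modulo $\Gamma$, however, is almost uniform whatever the bias is. Resampling within the coset thus gives an almost unbiased draft, which equals the real state with probability $\tilde\Omega(1)$. The lock is soon restored, and the shadow keeps the right law.

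Balancing $\sqrt L\,\varepsilon/\sigma$ against $\sigma/\sqrt L$ gives $\sqrt\varepsilon$.

**Practical Takeaways.** Longer tasks need not require finer tokens. For fixed $R$ and enough data, $(2+o(1))\log_2(1/\tau)$ bits per action coordinate give regret $\tau$ per step at every horizon. Only inference has to change. In the intermediate noise regime, the decoder should override a small fraction of its observations in order to reach a goal that it sampled itself.

## 4 When Noise Violates Isotropy: Characterization and Remedy

Now let $\omega_h\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is known and possibly singular. Suppose it has $m\ge1$ distinct nonzero eigenvalues $\sigma_1^2<\dots<\sigma_m^2\le1$. We assume one-step contraction:
$$
\|f_h(x,u)-f_h(x',u')\|\le\eta\|x-x'\|+C\|u-u'\|.\tag{3}
$$

A natural decoder follows the real state in noisy directions and simulates it in quiet ones. Put $\sigma_0=0$. For $0\le k\le m$, let $F$ be the orthogonal projection onto the eigenspaces with eigenvalue above $\sigma_k^2$.

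*Spectral decoding* starts from $y_1=x_1$ and plays $\tilde u_h\sim\hat\pi_h(\cdot\mid y_h)$. It then draws $y_{h+1}$ from $\hat M_h(\cdot\mid y_h,\tilde u_h)$ conditioned on $Fy_{h+1}=Fx_{h+1}$. We choose $k$ at a large gap in the spectrum.

**Theorem 3.**

*(i) Under (3), spectral decoding with a suitable $k$ satisfies*
$$
|J(\pi^*)-J(\mathrm{alg})|\lesssim H\big[\alpha+(H^{m/2}\varepsilon)^{1/(m+1)}\big].
$$

*(ii) For every $m\ge1$, $H>m$ and $\varepsilon\le1/2$, there is a finite family of instances in dimension $d=m$ with the following properties. They satisfy (3) with $\eta=1/2$ and $C=1$. They share a covariance with $m$ scales, a binning quantizer of error $\varepsilon$, and the data law $P$. For every algorithm and every $n$, some instance has*
$$
\mathbb E[J(\pi^*)-J(\mathrm{alg})]\ge\frac{H-m}{16\cdot128^m}\,\varepsilon^{1/(m+1)} .
$$

Part (ii) rests on a cascade. Following the noise at one scale exposes the learner to a bias, while ignoring it creates a bias at the next scale. Thus, even in a contractive system with full-rank noise, accuracy $\tau$ can require a quantization error of order $\tau^{d+1}$.

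## 5 Lower Bound

We return to isotropic noise. In our lower bounds the learner may be randomized, may use its entire history, and may play any action in $\mathcal U$.

**Theorem 4.** *Let $d\ge2$, $H\ge2$, $\sigma\le1$, $\varepsilon\le1/2$ and $R\ge10^3\sqrt d/\varepsilon$. There is a finite family of instances with affine dynamics and deterministic experts that satisfies Assumptions 1 and 2, with $C=1$ and any $\eta$. The instances share a binning quantizer of error $\varepsilon$ and the data law $P$. For every algorithm and every $n$, some instance has*
$$
\mathbb E[J(\pi^*)-J(\mathrm{alg})]\ge c\,H\,\psi(H,\varepsilon,\sigma),
$$
*where $c>0$ is universal.*

Since the data law is shared, singleton classes $\Pi$ and $\mathcal M$ are realizable. Combining Theorems 2 and 4 gives the following.

**Corollary 5.** *In the parameter range of Theorem 4, the minimax regret as $n\to\infty$ is $\tilde\Theta(H\psi)$. Its maximum over $\sigma$ is $\tilde\Theta(H\sqrt\varepsilon)$.*

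The worst-case rate does not need a large $R$: Theorem 3(ii) with $m=1$ gives it with $d=1$ and $R=3$. As in Theorem 9 of Cao and Xie (2026), our hard experts need not maximize the reward. The rate therefore measures how well the expert's state-action marginals can be reproduced.

**Comparison with the Model-Based Bound.** Theorem 7 of Cao and Xie (2026) asserts a quantization term $H\varepsilon$ for open-loop execution. Our instances satisfy its hypotheses once $\Pi$ and $\mathcal M$ contain the whole finite family. Taking $\sigma=\sqrt\varepsilon$ and $n\to\infty$ contradicts that bound.

Their proof drives the executed trajectory with the noise of an expert trajectory that has been coupled to the simulated rollout. In the algorithm, the real noise is independent of that rollout. Their argument is unaffected when the dynamics are deterministic.

## 6 Conclusion

For stable systems with isotropic Gaussian noise, we have determined the quantization regret of imitating an arbitrary expert, up to logarithms. The error need not compound, and its worst-case price is $\sqrt\varepsilon$ per step.

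Three limitations remain. The constants in Theorem 2 are exponential in $d$. The decoder needs the conditioned kernels of the learned model, and we do not address their computational cost. For anisotropic noise the exponent of $\varepsilon$ is sharp, but the optimal dependence on $H$ is open.

## References

- A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz and R. Tedrake (2023). Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior. arXiv:2307.14619.
- H. Cao and T. Xie (2026). Understanding behavior cloning with action quantization. arXiv:2603.20538.
- D. Foster, A. Block and D. Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- J. Jacod and A. Shiryaev (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
- F. Lazzati, K. Stachowicz, W. Chen, A. M. Metelli, A. Wagenmaker and S. Levine (2026). Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547.
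- Y. Leviathan, M. Kalman and Y. Matias (2023). Fast inference from transformers via speculative decoding. *ICML*.
- Y. Liu et al. (2024). Bidirectional decoding: Improving action chunking via guided test-time sampling. arXiv:2408.17355.
- K. Marton (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*.
- D. Micciancio and O. Regev (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*.
- D. Rudolf and N. Schweizer (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*.
- M. Simchowitz, D. Pfrommer and A. Jadbabaie (2025). The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.
- T. Zhang, D. Pfrommer, C. Pan, N. Matni and M. Simchowitz (2025). Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.

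# Appendix

## A Supervised Learning Guarantee

Throughout the upper bound proofs we condition on the training data. The first lemma is a discrete form of classical Hellinger process estimates (Jacod and Shiryaev, 2003, Chapter V). We include a proof.

**Lemma 6.** *Let $\mu,\nu$ be laws of a finite random sequence. Let $\kappa_j$ be the squared Hellinger distance between their conditional laws of entry $j$ given the earlier entries. Put $S=\sum_j\kappa_j$, $\bar S=\mathbb E_\mu[1\wedge S]$ and $D=D_H(\mu,\nu)$. Then:*

*(a) $\mathbb E_\mu g\le2\mathbb E_\nu g+2D^2$ for every $g$ with values in $[0,1]$.*

*(b) $\mathrm{TV}(\mu,\nu)\le8\sqrt{\bar S}$.*

*(c) $\bar S\le11D^2$.*

*Proof.* Identify laws with densities, and write $\mu_j,\nu_j$ for the conditional densities.

(a) This follows from $\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2$.

(b) Work under $\mu$. Put $\xi_j=\sqrt{\nu_j/\mu_j}$ and $Y_j=\prod_{i\le j}\xi_i$, and let $Y$ be the final product. Given the past, $\xi_j-1$ has mean $-\kappa_j/2$ and second moment at most $\kappa_j$. Define
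$$
\chi_j=\mathbf 1\Big\{\sum_{i\le j}\kappa_i\le1,\ \max_{i<j}Y_i\le2\Big\},\qquad X=\sum_j\chi_jY_{j-1}(\xi_j-1).
$$
Each $\chi_j$ is determined by the earlier entries, and $\sum_j\chi_j\kappa_j\le1\wedge S$. Splitting $X$ into its drift and martingale parts gives $\mathbb E|X|\le\bar S+2\sqrt{\bar S}$.

On $\{S\le1\}$, either $X=Y-1$ or $X>1$, so $(1-Y)_+\le|X|$. Therefore
$$
\mathrm{TV}(\mu,\nu)=\mathbb E(1-Y^2)_+\le2\big(\mu(S>1)+\mathbb E|X|\big)\le8\sqrt{\bar S}.
$$

(c) Let $\zeta$ be the law whose conditionals are proportional to $\sqrt{\mu_j\nu_j}$, chosen arbitrarily when this function integrates to zero. With $A=\prod_j(1-\kappa_j/2)$ we have $\sqrt{\mu\nu}=A\zeta$, so $\mathbb E_\zeta[1-A]=D^2/2$. Since $1-A\ge(1\wedge S)/3$, this gives $\mathbb E_\zeta[1\wedge S]\le3D^2/2$. Moreover,
$$
D_H(\mu,\zeta)\le\|\sqrt\mu-(\mu\nu)^{1/4}\|_2+\|\sqrt{A\zeta}-\sqrt\zeta\|_2\le D+D/\sqrt2\le2D .
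$$
Applying (a) to $\mu$ and $\zeta$ proves (c). ∎

For an interval $I\subset[H]$, define
$$
\beta_I=\alpha+\frac1\sigma\Big(\sum_{h\in I}(\varepsilon_h^2+\varepsilon^2)\Big)^{1/2},\qquad 
\kappa_h(y,\tilde u)=D_H^2\big(\hat M_h(\cdot\mid y,\tilde u),T_h(\cdot\mid y,\tilde u)\big).
$$

**Lemma 7.** *We have $\mathbb E_{\hat P}\big[1\wedge\sum_{h\in I}\kappa_h\big]\lesssim\beta_I^2$. Consequently, replacing $\hat M_h$ by $T_h$ for $h\in I$ changes $\hat P$ by $O(\beta_I)$ in total variation.*

*Proof.* We have $\kappa_h\le2D_H^2(\hat M_h,M_h^*)+2D_H^2(M_h^*,T_h)$. By Lemma 6(c), the truncated sum of the first terms has $\hat P$-mean $O(\alpha^2)$.

Two Gaussians with covariance $\sigma^2I$ and means $a,b$ have $D_H^2\le\|a-b\|^2/(4\sigma^2)$. Since $D_H^2$ is convex and $f_h$ is $C$-Lipschitz,
$$
\mathbb E_P\,D_H^2(M_h^*,T_h)\le C^2\varepsilon_h^2/(4\sigma^2).
$$
Lemma 6(a) transfers the truncated sum of these terms from $P$ to $\hat P$. The last assertion is Lemma 6(b). ∎

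We also record that, by the Lipschitz property of the rewards,
$$
\Big|J(\pi^*)-\mathbb E_{\hat P}\sum_hr_h\Big|\le H(\varepsilon+\alpha).\tag{4}
$$

## B Proofs from Section 3

### B.1 Supporting Lemma

**Lemma 8.** *Let $a,b\in\mathbb R^d$.*

*(i) The laws $\mathcal N(a,\sigma^2I)$ and $\mathcal N(b,\sigma^2I)$, reduced modulo $\Gamma$, have $D_H^2\le2\varepsilon^2$.*

*(ii) Draw $z\sim\mathcal N(a,\sigma^2I)$, and then draw $x\in z+\Gamma$ with probabilities proportional to $\varphi(x-b)$. Then*
$$
\mathbb E\|x-b\|\le3\sigma\sqrt d,\qquad \Pr(x=z)\ge\tfrac23(4\pi\ell)^{-d/2}e^{-\|a-b\|^2/(4\sigma^2)} .
$$

*Proof.* Let $v=(\sigma/\sqrt\ell)^d$ and $w(x)=v\sum_{g\in\Gamma}\varphi(x+g)$. Poisson summation gives
$$
w(x)=\prod_{i=1}^d\sum_{j\in\mathbb Z}e^{-2\pi^2\ell j^2}\cos(2\pi j\sqrt\ell\,x_i/\sigma).
$$
Since $\ell>1$, each factor is within $3e^{-19\ell}\le\varepsilon/(2d)$ of 1. Hence $|w-1|\le\varepsilon$.

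The reduced laws have densities $w(\cdot-a)$ and $w(\cdot-b)$ relative to the uniform law. So their squared Hellinger distance is at most $(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon})^2\le2\varepsilon^2$.

In (ii), the density of $x$ is $\varphi(x-b)w(x-a)/w(x-b)\le3\varphi(x-b)$, which gives the first bound. For the second,
$$
\Pr(x=z)=\int\varphi(z-a)\frac{v\,\varphi(z-b)}{w(z-b)}\,dz\ge\tfrac23v\,(4\pi\sigma^2)^{-d/2}e^{-\|a-b\|^2/(4\sigma^2)} .\qquad∎
$$

### B.2 Proof of Theorem 1

Fix a block $I=\{s,\dots,t-1\}$, and write $\beta=\beta_I$ and $e_h=x_h-y_h$. Here $y_t$ denotes the shadow before the next block resets it. Let $N$ be the number of rejections in the block, and put
$$
\lambda=\sqrt d+2\sqrt\ell,\qquad\Lambda=\ell^{d/2+1}.
$$

**Step 1: Three experiments.** We define three laws for the block. All start from the actual law of $(x_s,y_s,W)$ and use the Act and Verify steps. They differ in how $(x_{h+1},z_{h+1})$ is generated.

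- $\mathbb A$ is the actual execution.
- $\mathbb B$ first draws $z_{h+1}\sim\hat M_h(\cdot\mid y_h,\tilde u_h)$. At a locked step it sets $x_{h+1}=z_{h+1}$. Otherwise it draws $x_{h+1}\in z_{h+1}+\Gamma$ with probabilities proportional to the density $T_h(\cdot\mid x_h,\tilde u_h)$.
- $\mathbb G$ is the same as $\mathbb B$, except that $z_{h+1}\sim T_h(\cdot\mid y_h,\tilde u_h)$.

Under $\mathbb B$, Verify is a maximal coupling of $\hat M_h$ and $\hat M_h^W$. The shadow therefore follows the conditioned kernels exactly, and
$$
\text{under }\mathbb B,\ (y_{s:t},\tilde u_{s:t-1},W)\text{ has the law of the plan segment and its waypoint.}\tag{5}
$$

The one-step squared Hellinger distance between $\mathbb B$ and $\mathbb G$ is at most $\kappa_h$. The same holds for $\mathbb B$ and $\mathbb A$ at a locked step.

At an unlocked step, $\mathbb A$ and $\mathbb B$ agree conditionally on the common coset of $x_{h+1}$ and $z_{h+1}$. That coset is distributed as $T_h(\cdot\mid x_h,\tilde u_h)$ modulo $\Gamma$ under $\mathbb A$, and as $\hat M_h(\cdot\mid y_h,\tilde u_h)$ modulo $\Gamma$ under $\mathbb B$. Comparing both with $T_h(\cdot\mid y_h,\tilde u_h)$ and using Lemma 8(i) bounds the squared distance by $2\kappa_h+4\varepsilon^2$.

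By (5), Lemma 7 and Lemma 6(b),
$$
\mathrm{TV}(\mathbb A,\mathbb B)+\mathrm{TV}(\mathbb G,\mathbb B)\lesssim\beta.\tag{6}
$$

**Step 2: Few rejections.** In restart mode $N=0$. In steering mode, (5) and the chain rule give
$$
\mathbb E_{\mathbb B}\sum_{h\in I}\mathrm{KL}(\hat M_h^W\|\hat M_h)\le \mathrm I(y_{s:t},\tilde u_{s:t-1};W)=\mathrm I(\operatorname{clip}y_t;W)\le\frac d2\log\Big(1+\frac{R^2}{d\varepsilon^2\sigma^2}\Big)\lesssim\ell .
$$
Here $\mathrm I$ is mutual information, and we used the Gaussian channel bound and $\sigma\ge\varepsilon$. The conditional probability of a rejection is $\mathrm{TV}(\hat M_h^W,\hat M_h)$. Pinsker's inequality and Cauchy–Schwarz yield
$$
\mathbb E_{\mathbb B}N\lesssim\sqrt{L\ell}.\tag{7}
$$

**Step 3: A good event.** Let $\mathcal E$ be the event that $\|e_s\|\le2R/\varepsilon$ and that, for all $h\in I$, the three residuals
$$
\omega_h^x=x_{h+1}-f_h(x_h,\tilde u_h),\quad \omega_h^y=y_{h+1}-f_h(y_h,\tilde u_h),\quad \omega_h^z=z_{h+1}-f_h(y_h,\tilde u_h)
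$$
have norm at most $\sigma\lambda$. We claim that $\mathcal E^c$ has probability $O(\beta)$ in each experiment.

Comparing the real trajectory with an expert trajectory that has the same initial state and noise gives $\mathbb E\|x_s\|\le R+CR/(1-\eta)$. Also,
$$
\Pr(\|p_h\|>R/\varepsilon)\le\varepsilon+\alpha\quad\text{for every }h.\tag{8}
$$
So the condition on $e_s$ fails with probability $O(\varepsilon+\alpha)$.

A $\mathcal N(0,\sigma^2I)$ vector has norm above $\sigma\lambda$ with probability at most $e^{-2\ell}\le\varepsilon^2$, and $1\wedge|I|\varepsilon^2\le\beta$. The residuals $\omega^x$ have this Gaussian law under $\mathbb A$, and the residuals $\omega^z$ have it under $\mathbb G$. Under $\mathbb B$, the sequence $\omega^y$ is within total variation $O(\beta)$ of such a Gaussian sequence, by (5) and Lemma 7. The claim now follows from (6).

On $\mathcal E$, inequality (1) gives
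$$
\|e_h\|\le C\eta^{h-s}\|e_s\|+2C\sigma\lambda/(1-\eta),\qquad s\le h\le t.\tag{9}
$$
The first term is at most $\varepsilon\le\sigma$ once $h\ge s+\ell_0$. If $U$ is the number of unlocked steps in $I$, then on $\mathcal E$,
$$
\sum_{h\in I}1\wedge\|e_h\|\lesssim\ell_0(1\wedge\|e_s\|)+\sigma\lambda U.\tag{10}
$$

**Step 4: The lock is restored quickly.** In this step we work under $\mathbb G$. Put $N_0=L/(\sigma\Lambda)$ and $N'=N\wedge N_0$. Call $h\in I$ *live* if all of the following hold:

- $\|e_s\|\le2R/\varepsilon$.
- Steps $s,\dots,h-1$ contain at most $N_0$ rejections.
- Each of these steps $k$ has $\|y_{k+1}-z_{k+1}\|\le2\sigma\lambda$.

Live steps form an initial segment of $I$, and whether a step is live is known before it is taken. Let $U'$ count the live unlocked steps.

By (1), a live step $h\ge s+\ell_0$ has $\|e_h\|\le\sigma+a_h$, where
$$
a_h=C\sum_{k=s}^{h-1}\eta^{h-1-k}\big(\|\omega_k^x-\omega_k^z\|+\|z_{k+1}-y_{k+1}\|\big).
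$$
The quantity $\|\omega_k^x-\omega_k^z\|$ vanishes at a locked step. At an unlocked step its conditional mean is at most $4\sigma\sqrt d$, by Lemma 8(ii). Hence
$$
\mathbb E\sum_{h\text{ live}}a_h\le\frac{C\sigma}{1-\eta}\big(4\sqrt d\,\mathbb EU'+2\lambda\,\mathbb EN'\big).
$$

Let $K=8C\sqrt d/(1-\eta)$. The expected number of live steps with $a_h>K\sigma$ is then at most $\frac12\mathbb EU'+\lambda\mathbb EN'$. So the expected number of live unlocked steps with $\|e_h\|\le(K+1)\sigma$ is at least
$$
\tfrac12\mathbb EU'-\lambda\mathbb EN'-\ell_0 .
$$

At each such step, $\|f_h(x_h,\tilde u_h)-f_h(y_h,\tilde u_h)\|\le C(K+1)\sigma$. By Lemma 8(ii), the event $z_{h+1}=x_{h+1}$ has conditional probability at least some $p\gtrsim\ell^{-d/2}$. After this event, the process is locked until a rejection occurs. The event can therefore happen at no more than $N'+1$ live unlocked steps. Thus
$$
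p\big(\tfrac12\mathbb EU'-\lambda\mathbb EN'-\ell_0\big)\le1+\mathbb EN',
$$
which implies
$$
\lambda\,\mathbb E_{\mathbb G}U'\lesssim\Lambda(1+\mathbb E_{\mathbb G}N').\tag{11}
$$

**Step 5: Tracking error in one block.** On $\mathcal E\cap\{N\le N_0\}$ every step is live, so $U=U'$. By the choice of $N_0$ and by (6),
$$
L\,\mathbb G(N>N_0)\le\sigma\Lambda\,\mathbb E_{\mathbb G}N'\lesssim\sigma\Lambda\,\mathbb E_{\mathbb B}N+L\beta .
$$
The left side of (10) never exceeds $L$. Combining (10) and (11), and transferring the result to $\mathbb A$ by (6), gives
$$
\mathbb E_{\mathbb A}\sum_{h\in I}1\wedge\|e_h\|\lesssim\ell_0\,\mathbb E[1\wedge\|e_s\|]+\sigma\Lambda(1+\mathbb E_{\mathbb B}N)+L\beta_I.\tag{12}
$$
In restart mode the first two terms are $O(\Lambda)$.

In steering mode we need the error passed to the next block. If there is a next block, then $|I|=L\ge\ell_0$, and its initial error is
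$$
\|x_t-p_t\|\le\|x_t-y_t\|+\|y_t-W\|+\|W-p_t\| .
$$
On $\mathcal E$, the first term is $O(\sigma\lambda)$ by (9). By (8), the third is at most $\sigma\lambda$ except with probability $O(\beta)$. By (5), the second has under $\mathbb B$ the same law as the third. Using (6) once more,
$$
\ell_0\,\mathbb E[1\wedge\|x_t-p_t\|]\lesssim\ell_0(\sigma\lambda+\beta_I)\lesssim\sigma\Lambda+L\beta_I.\tag{13}
$$
The first block has $e_1=0$.

**Step 6: Summing over blocks.** By (5) and (6), the expected reward of the shadow pairs $(y_h,\tilde u_h)$ in block $I$ differs from its value under $\hat P$ by $O(L\beta_I)$. At each step, the real and shadow rewards differ by at most $1\wedge\|e_h\|$.

There are at most $2H/L$ blocks, so Cauchy–Schwarz gives
$$
\sum_IL\beta_I\lesssim H\big(\alpha+\sqrt L\,\varepsilon/\sigma\big).
$$
By (7), (12) and (13), the remaining cost per block is $O(\sigma\Lambda\sqrt{L\ell})$ in steering mode and $O(\Lambda)$ in restart mode. Adding (4) proves the theorem. ∎

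### B.3 Proof of Theorem 2

By (2), it suffices to bound the regret by $O(H[\alpha+\ell^{(d+3)/4}\psi])$.

**Case $\sigma^2<\varepsilon$.** Here $\psi=\varepsilon+\sigma$, and we use open-loop execution. The real trajectory is a function of the simulated trajectory and independent noise. Replacing the law $\hat P$ of the simulation by $P$ therefore changes the return by at most $H\alpha$.

The simulation is then a tokenized expert trajectory, and the real system plays its tokens from the same initial state under independent noise. By (1), the expected sum of state and action discrepancies is $O(H(\varepsilon+\sigma))$.

**Case $\sigma^2\ge\varepsilon$.** Here $L_\circ\ge1$ and $\psi=\varepsilon+\sqrt{L_\circ\wedge H}\,\varepsilon/\sigma$. Set
$$
L=\max\{\ell_0,\lceil\ell^{(d+3)/2}L_\circ\rceil\}\lesssim\ell^{(d+3)/2}L_\circ .
$$

If $L>H$, use plain BC. Lemma 7 with $I=[H]$, together with (4), bounds its regret by $O(H[\alpha+\sqrt H\,\varepsilon/\sigma])$.

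If $L\le H$, use Algorithm 1, in steering mode when $L_\circ=\sigma^2/\varepsilon$ and in restart mode otherwise. In both modes the third term of Theorem 1 is at most the second.

In either subcase the regret is $O(H[\alpha+\sqrt{L\wedge H}\,\varepsilon/\sigma])$, as required. ∎

## C Proofs from Section 4

### C.1 Proof of Theorem 3(i)

Fix $k$. Put $F^\perp=I-F$, $\bar\sigma_k=\max\{\varepsilon,\sigma_k\}$ and $\sigma_{m+1}=\infty$.

Consider an ideal experiment in which $(y_h,u_h)$ is an expert trajectory with noise $\omega_h'$, and $\tilde u_h=q(u_h)$. Using fresh noise $\omega_h$, define $x_1=y_1$ and
$$
x_{h+1}=Fy_{h+1}+F^\perp\big(f_h(x_h,\tilde u_h)+\omega_h\big).
$$
By (3), the error $e_h=x_h-y_h$ satisfies
$$
\|e_{h+1}\|\le\eta\|e_h\|+C\|u_h-\tilde u_h\|+\|F^\perp(\omega_h-\omega_h')\| .
$$
Minkowski's inequality gives $\sum_h\mathbb E\|e_h\|^2\lesssim H\bar\sigma_k^2$. The ideal return is therefore within $O(H\bar\sigma_k)$ of $J(\pi^*)$.

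To compare the ideal and actual experiments, reveal $\tilde u_h$, $Fy_{h+1}$, $F^\perp y_{h+1}$ and $F^\perp x_{h+1}$ in this order.

- For the first and third entries, the conditional laws are those of $P$ and $\hat P$, respectively. By Lemma 6(c), the truncated sum of their squared Hellinger distances has ideal mean $O(\alpha^2)$.
- For the second entry, convexity and the Gaussian bound used in Lemma 7 give a mean squared distance $O((\mathbb E\|e_h\|^2+\varepsilon_h^2)/\sigma_{k+1}^2)$.
- For the fourth entry the laws agree, since $F\omega_h$ and $F^\perp\omega_h$ are independent.

Lemma 6(b) now yields
$$
|J(\pi^*)-J(\mathrm{alg})|\lesssim H\big[\alpha+\bar\sigma_k+\sqrt H\,\bar\sigma_k/\sigma_{k+1}\big].
$$

Let $\tau=(H^{m/2}\varepsilon)^{1/(m+1)}$. We may assume $\tau<1$. If some $k<m$ has $\sqrt H\,\bar\sigma_k/\sigma_{k+1}\le\tau$, choose it, and note that then $\bar\sigma_k\le\tau$ too. Otherwise $\bar\sigma_{k+1}\le\bar\sigma_k\sqrt H/\tau$ for every $k<m$. In that case $\bar\sigma_m\le\varepsilon(\sqrt H/\tau)^m=\tau$, and we choose $k=m$. ∎

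### C.2 Proof of Theorem 3(ii)

Both lower bounds use the following calculation. Let $\theta$ be a uniform sign, let $\gamma\in[0,1]$, and observe $O\sim\mathcal N(-\theta\gamma,1)$. The posterior mean of $\theta$ is $\bar\theta=-\tanh(\gamma O)$, so
$$
\mathbb E\bar\theta^2\le\gamma^2(1+\gamma^2)\le2\gamma^2.\tag{14}
$$

**Construction.** Put $b=\varepsilon/(2\sqrt{m+1})$ and $\tau=b^{1/(m+1)}\ge\frac12\varepsilon^{1/(m+1)}$. For $1\le k\le m$ let $\sigma_k=b/\tau^k$, so that $\sigma_m=\tau$. Take $\Sigma=\operatorname{diag}(\sigma_k^2)$ and $x_1=0$.

Actions are $(u^0,\dots,u^m)\in[-1,1]^{m+1}$. The quantizer rounds each coordinate toward zero to a multiple of $2b$. Define
$$
\Delta_{h,0}=1,\qquad\Delta_{h,k}=\tfrac12\big|u_h^k-\sin(x_h^k/\sigma_k)\big|\in[0,1].
$$
Instances are indexed by signs $\theta_{h,k}$, and their dynamics are
$$
x_{h+1}^1=\operatorname{clip}_{[-b,b]}(u_h^0)-\theta_{h,1}b+\omega_h^1,\qquad x_{h+1}^k=-\theta_{h,k}\sigma_{k-1}\Delta_{h,k-1}+\omega_h^k\quad(k\ge2).
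$$
They satisfy (3) with $\eta=1/2$ and $C=1$.

The expert plays $u_h^0=\theta_{h,1}b$ and $u_h^k=\sin(x_h^k/\sigma_k)$. Its states are $x_{h+1}=\omega_h$, and $u_h^0$ is rounded to zero. The data law thus does not depend on the signs.

Let $A=128$. For $1\le h\le H-m$, define
$$
G_h=\sum_{k=1}^mA^{k-1-m}\,\theta_{h+k-1,k}\,u_{h+k}^k-\frac\tau8\Delta_{h+m,m}.
$$
Let $r_t$ be $1/2$ plus all terms of $G_1,\dots,G_{H-m}$ that are evaluated at $(x_t,u_t)$. There is at most one linear term for each $k$ and at most one penalty. Since $\sigma_m=\tau$, these rewards are 1-Lipschitz and lie in $[0,1]$. The expert has $\mathbb EG_h=0$.

**Analysis.** Draw the signs independently and uniformly, and fix any learner. Given the history through $u_h$,
$$
g:=x_{h+1}^k/\sigma_k=a-\theta_{h,k}\gamma+\xi,\qquad\gamma=\tau\Delta_{h,k-1},
$$
where $a\in[-1,1]$ is known and $\xi$ is standard normal. The conditional mean of $\theta_{h,k}\sin g$ is $-e^{-1/2}\cos a\,\sin\gamma\le-\gamma/4$.

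When $u_{h+1}$ is chosen, only $g$ carries information about $\theta_{h,k}$. Write $d_{h,k}=\mathbb E\Delta_{h,k}$. By (14), Cauchy–Schwarz and $\Delta^2\le\Delta$,
$$
\mathbb E[\theta_{h,k}u_{h+1}^k]\le-\frac\tau4d_{h,k-1}+2\sqrt2\,\tau\sqrt{d_{h,k-1}d_{h+1,k}}\le\frac\tau8\big(A\,d_{h+1,k}-d_{h,k-1}\big).
$$
The weighted sum in $G_h$ telescopes, and the penalty cancels its last term. This leaves $\mathbb EG_h\le-A^{-m}\tau/8$. Summing over $h$ bounds the average regret from below, and some choice of signs attains the average. ∎

## D Proofs from Section 5

### D.1 Proof of Theorem 4

We use two state coordinates, and any others are pure noise. Take $x_1=0$ and actions $u=(a,v)\in[-R/3,R/3]^2$. The quantizer rounds each coordinate toward zero to a multiple of $\varepsilon/2$. Write $\phi=\psi-\varepsilon$.

**The case $\phi<\varepsilon$.** Here we hide the expert's action inside a bin, as Cao and Xie (2026) do. Take $f\equiv0$ and independent uniform signs $\theta_h$. Let $u_h^*=(\theta_h\varepsilon/4,0)$ and $r_h=1-(1\wedge|a-\theta_h\varepsilon/4|)$. The learner has no information about $\theta_h$, so it loses at least $\varepsilon/4\ge\psi/8$ per step on average.

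From now on assume $\phi\ge\varepsilon$.

**Parameters.** Put $\varepsilon'=\varepsilon\wedge\sigma^2$ and $b=\varepsilon'/200$, and define
$$
L=\big\lfloor\min\{H-1,\ \sigma^2/\varepsilon',\ (\sigma/\varepsilon')^{2/3}\}\big\rfloor\ge1,
$$
$$
\varsigma=\sigma\sqrt L,\qquad\varsigma_0=1\wedge\varsigma,\qquad K=1/\varsigma_0,\qquad\gamma=b\sqrt L/\sigma .
$$
We have $L\ge\frac12\min\{H,\sigma^2/\varepsilon',(\sigma/\varepsilon')^{2/3}\}$. Together with the upper bounds in the definition of $L$, this gives
$$
\gamma\ge\phi/283,\qquad(L+1)\gamma\le\frac{L^{3/2}\varepsilon'}{100\sigma}\le\frac{\varsigma_0}{100}.\tag{15}
$$

**Construction.** Fill the horizon with as many blocks of $L+1$ steps as possible. They cover at least $H/2$ steps. On the remaining steps, $f$, the expert's action and the reward are all zero.

Each block has its own uniform sign $\theta$. Index its steps by $j=0,\dots,L$, and write the state as $(w_j,z_j)$. The dynamics are
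$$
w_{j+1}=a_j-\theta b+\omega_j^1,\qquad z_{j+1}=v_j+\omega_j^2 .
$$
Put $v_0^\circ=0$, and $v_j^\circ=z_j+Kw_j$ for $j\ge1$. The expert plays $a_j=\theta b$, and takes $v_j$ to be $v_j^\circ$ clipped to $[-R/3,R/3]$. Its states do not depend on $\theta$, and $a_j$ is rounded to zero. All instances therefore share the data law. Assumptions 1 and 2 hold because $f$ does not depend on the state and $\mathbb E\|x_h^*\|\le R/3+\sqrt d$.

The reward is
$$
r_j=\frac12+\frac\theta4\sin\frac{v_j}{K\varsigma}-\frac14(1\wedge c_j),\qquad c_j=(|a_j|-b)_++\frac{|v_j-v_j^\circ|}{K}.
$$
Since $K\ge1$ and $K\varsigma\ge1$, it is 1-Lipschitz and lies in $[0,1]$.

**The expert's return.** Let $Z_j=\sum_{i<j}(\omega_i^1+\omega_i^2/K)$, whose variance is at most $2\varsigma^2$. Without clipping, the expert would have $v_j=KZ_j$ and $c_j=0$, and its expected block return would be $(L+1)/2$.

We have $K^2\varsigma^2=\max\{1,\sigma^2L\}\le L\le\varepsilon^{-2/3}$. By Kolmogorov's maximal inequality, clipping occurs with probability at most $18\varepsilon^{-2/3}/R^2\le\gamma/128$. The last step uses (15) and $\phi\ge\varepsilon$. The expert's block return is thus at least
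$$
(L+1)\big(\tfrac12-\tfrac{\gamma}{128}\big).\tag{16}
$$

**The learner's return.** Whatever it plays, the learner observes
$$
O_j=\sum_{i<j}\Big[(w_{i+1}-a_i)+\frac{z_{i+1}-v_i}{K}\Big]=Z_j-j\theta b .
$$
The Gaussian characteristic function and the bound $\sin x\ge x/2$ on $[0,1]$ give
$$
\sum_{j=0}^L\mathbb E\big[\theta\sin(O_j/\varsigma)\big]\le-e^{-1}\sum_{j=0}^L\sin(j\gamma/L)\le-\frac{(L+1)\gamma}{11}.\tag{17}
$$

Let $S=\sum_jc_j$ and $Y=1\wedge(S/\varsigma_0)$. Telescoping the differences $v_j-v_j^\circ$ shows that $|v_j/K-O_j|\le Lb+S$. Therefore
$$
\Big|\sin\frac{v_j}{K\varsigma}-\sin\frac{O_j}{\varsigma}\Big|\le\gamma+2Y,\qquad\sum_j(1\wedge c_j)\ge1\wedge S\ge\varsigma_0Y.\tag{18}
$$

The sine differences in (18) are functions of the learner's history through step $L$. Given that history, the posterior of $\theta$ depends only on
$$
\varsigma^{-1}\sum_{i<L}(w_{i+1}-a_i)\sim\mathcal N(-\theta\gamma,1).
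$$
So (14) applies. Put $B=(L+1)\gamma$ and $y=\mathbb EY$. By (17), (18), Cauchy–Schwarz and $Y^2\le Y$,
$$
\begin{aligned}
4\,\mathbb E\sum_j\big(r_j-\tfrac12\big)&\le B\Big(-\frac1{11}+\sqrt2\,\gamma+2\sqrt{2y}\Big)-\varsigma_0y\\
&\le B\Big(-\frac1{11}+\sqrt2\,\gamma+\frac{2B}{\varsigma_0}\Big)\le-\frac B{16}.
\end{aligned}
$$
The second inequality maximizes over $y$. The third uses (15), which also gives $\gamma\le1/200$.

Comparing with (16), the average regret of each block is at least $(L+1)\gamma/128$. Since $\phi\ge\psi/2$, the total average regret is at least $H\gamma/256\ge cH\psi$. Some choice of signs attains this average. ∎
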